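# The price of adding kernels: exact learning rates of multiple kernel learning with correlated kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple kernel learning (MKL) merges base kernels into a weighted sum and learns with that sum. We determine the best learning rate this scheme can achieve, over all rules for choosing the weights and all algorithms applied to the sum. The weights may have polynomially many bits. The rate depends on the smoothness $q$ of the ground truth and on the incoherence $\beta$ of the kernels. Apart from asymptotically orthogonal kernels, it is minimax optimal if and only if $q=0$, or $q\le1$ and $\beta$ is bounded away from zero. For strongly correlated kernels, the sum retains none of the smoothness, even if an oracle chooses the weights. This loss already occurs for small random perturbations of any kernel with polynomial spectral decay. It is avoidable: adding powers of the Gram matrices gives the minimax rate for every $q\ge0$, with no incoherence condition.

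## 1. Introduction

A kernel method is only as good as its kernel. Lanckriet et al. (2004) proposed to learn the kernel as a linear combination of $M$ base kernels. Later work has mostly asked how the weights should be chosen: by $\ell_1$-regularization [Bach, Lanckriet and Jordan (2004)], by $\ell_p$-regularization [Kloft et al. (2011)], by an elastic net, or by marginal likelihood.

The statistical theory is most developed when only $d$ kernels are active and their eigenvalues decay like $j^{-1/s}$. If each true component is only known to lie in its reproducing kernel Hilbert space (RKHS), the optimal dependence on the sample size is $n^{-1/(1+s)}$ [Koltchinskii and Yuan (2010), Raskutti, Wainwright and Yu (2012)]. Suzuki and Sugiyama (2013) allowed each component an additional smoothness $q$ relative to its own kernel. They showed that elastic-net MKL then attains the faster rate $n^{-(1+q)/(1+q+s)}$.

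Their result needs $q\le1$ and a restricted eigenvalue $\beta$ bounded away from zero. The second condition fails as soon as two active RKHSs share a nonzero function. One might expect a better algorithm to remove both conditions. With one kernel, spectral methods exploit every $q$. With $q=0$, no restricted eigenvalue is statistically necessary [Suzuki (2012)].

We show that neither condition can be removed as long as the kernels are added. Put $\bar q=\min(q,1)$, and normalize the noise level and the norm of the truth to one. Up to a term of order $d/n$ times logarithms, the optimal rates are

$$
\text{(linear combination)}\qquad \min\Big\{\Big(\frac dn\Big)^{\frac1{1+s}},\ \beta^{-\frac{2s\bar q}{1+\bar q+s}}\Big(\frac dn\Big)^{\frac{1+\bar q}{1+\bar q+s}}\Big\},
$$

$$
\text{(all estimators)}\qquad \Big(\frac dn\Big)^{\frac{1+q}{1+q+s}} .
$$

The paper makes three contributions.

(a) We prove matching upper and lower bounds for linear combination. The lower bound is information-theoretic: it allows oracle weights followed by an arbitrary algorithm. A second lower bound covers $L_1$-MKL and elastic-net MKL with arbitrary real tuning parameters.

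(b) We show that the loss is not confined to special kernels. Near any kernel with polynomial spectral decay there are $M$ kernels, not depending on $n$, for which even $M-1$ linear combinations together retain none of the smoothness.

(c) We show that correlation does not change the unrestricted minimax rate. A sum of powers of the Gram matrices attains it, without knowledge of the input distribution, the sparsity or the smoothness.

Table 1 places these results among earlier ones.

**Table 1.** Smoothness and incoherence in analyses of sparse MKL.

| | Smoothness | Incoherence needed | Lower bound for linear combination |
|---|---|---|---|
| Koltchinskii and Yuan (2010) | $q=0$ | yes | general minimax bound only |
| Suzuki (2012) | at most $q=0$ | no | general minimax bound only |
| Suzuki and Sugiyama (2013) | $0\le q\le1$ | yes, factor $\beta^{-2}$ | general minimax bound only |
| Here, sum of kernels | $q\ge0$ | exact dependence on $\beta$ | matching |
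| Here, sum of powers | $q\ge0$ | no | not applicable |

## 2. Preliminaries

### 2.1. Formulation

We observe $D=\{(x_i,y_i)\}_{i=1}^n$ with $y_i=f^*(x_i)+\varepsilon_i$. The inputs are i.i.d. from a distribution $\Pi$ on $\mathcal X$. The noise variables are i.i.d. $N(0,\sigma^2)$ and independent of the inputs. The base kernels $k_1,\dots,k_M$ have RKHSs $\mathcal H_1,\dots,\mathcal H_M$, and we write $k_w=\sum_mw_mk_m$.

**Definition 1.** A *linear-combination learner with $B$ bits* consists of a set $\mathcal W\subset[0,\infty)$ with at most $2^B$ elements, a rule that computes $\hat w\in\mathcal W^M$ from the base kernels and the data, and a measurable map $\mathcal A$. Its output is $\hat f=\mathcal A(k_{\hat w},D)$. The pair $(\mathcal W,\mathcal A)$ may depend on $(\mathcal X,\Pi)$ and on all numerical parameters of the problem, but not on the base kernels.

Thus $\mathcal A$ sees the combined kernel on all of $\mathcal X\times\mathcal X$, together with the raw data. It may be ridge regression, gradient descent, principal component regression or anything else, with any internal tuning. Some limit on precision is necessary in this generality, since the digits of a real weight could encode an entire estimator. We allow $B$ to grow polynomially in $n$.

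We also consider, with no limit on precision, the minimizers of

$$
\Big\|y-\sum_mf_m\Big\|_n^2+\sum_m\big(\rho_m\|f_m\|_{\mathcal H_m}^2+\kappa_m\|f_m\|_n^2\big),\qquad f_m\in\mathcal H_m. \tag{1}
$$

Here $\|\cdot\|_n$ is the empirical $L_2$-norm, $\kappa_m\in[0,\infty)$ and $\rho_m\in[0,\infty]$, where $\rho_m=\infty$ forces $f_m=0$. When $\kappa=0$, this is ridge regression with the kernel $\sum_mk_m/\rho_m$.

### 2.2. Notation and assumptions

Write $\|\cdot\|_{L_2}$ for the norm of $L_2(\Pi)$, and $R_{1,f}=\sum_m\|f_m\|_{\mathcal H_m}$. Let $T_mf=\int k_m(\cdot,x)f(x)\,d\Pi(x)$, with eigenvalues $\mu_{1,m}\ge\mu_{2,m}\ge\cdots$. As an operator on $\mathcal H_m$, it satisfies $\langle f,T_mf\rangle_{\mathcal H_m}=\|f\|_{L_2}^2$. The symbol $\preceq$ denotes the positive semidefinite order, and $\mathbb I$ is the identity.

**Assumption 1 (Basic assumption).** Each $k_m$ is measurable, $\mathcal H_m$ is separable, and $k_m(x,x)\le1$.

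**Assumption 2 (Convolution assumption).** For some $q\ge0$ and some set $I_0$ with $1\le|I_0|\le d$,
$$f^*=\sum_{m\in I_0}f_m^*,\qquad f_m^*=T_m^{q/2}g_m^*,\qquad\sum_{m\in I_0}\|g^*_m\|_{\mathcal H_m}^2\le R^2 .$$

**Assumption 3 (Spectral assumption).** For some $0<s<1$ and $c_0\ge1$, we have $\mu_{j,m}\le c_0j^{-1/s}$ for all $j$ and $m$.

**Assumption 4 (Incoherence assumption).** For some $\beta\in[0,1]$ and all $f_m\in\mathcal H_m$,
$$\Big\|\sum_{m\in I_0}f_m\Big\|_{L_2}^2\ge\beta^2\sum_{m\in I_0}\|f_m\|_{L_2}^2 .$$

Assumptions 1–3 describe the $\ell_2$-mixed-norm ball of Suzuki and Sugiyama (2013), except that $q$ may exceed one. Assumption 4 follows from their restricted eigenvalue condition, and it is empty when $\beta=0$.

They also assume the sup-norm condition $\|f_m\|_\infty\le C_1\|f_m\|_{L_2}^{1-s}\|f_m\|_{\mathcal H_m}^s$. Our upper bounds do not use it. The examples behind Theorems 2 and 4 satisfy it, and they satisfy Assumption 4 with $I_0$ replaced by $\{1,\dots,M\}$. Adding either condition therefore leaves our rates unchanged.

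## 3. Convergence rate analysis

### 3.1. Minimax rates with and without linear combination

Put $\nu=\sigma^2d/(nR^2)$ and define
$$\omega_{\rm lin}(\lambda)=\lambda\min\{1,\lambda/\beta^2\}^{\bar q},\qquad\omega_*(\lambda)=\lambda^{1+q}.$$
Let $\lambda_{\rm lin}$ and $\lambda_*$ solve the respective balance equations $R^2\omega(\lambda)=\sigma^2d\lambda^{-s}/n$. The common values of the two sides are
$$
\mathcal E_{\rm lin}=R^2\min\Big\{\nu^{\frac1{1+s}},\ \beta^{-\frac{2s\bar q}{1+\bar q+s}}\nu^{\frac{1+\bar q}{1+\bar q+s}}\Big\},\qquad
\mathcal E_*=R^2\nu^{\frac{1+q}{1+q+s}} .
$$
The upper bounds also contain the remainder
$$\Xi_n=\frac{\sigma^2d\log(eM/d)}n+R^2d\,\tau_n,\qquad\tau_n=\frac{\log^3(n)\log(2M)}n .$$

A *problem* is a choice of $\mathcal X$, $\Pi$, kernels and $f^*$ satisfying Assumptions 1–4. Let $\mathcal R_{\rm all}$ be the infimum of those $t$ for which some estimator satisfies $P(\|\hat f-f^*\|_{L_2}^2\le t)\ge1/2$ in every problem. Define $\mathcal R_{\rm lin}$ in the same way for linear-combination learners with $B$ bits.

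**Theorem 2 (Exact rates).** *Fix $\bar\beta<1$. There are constants $c,C>0$, depending only on $s,q,c_0,\bar\beta$, with the following property. Suppose that $2\le d\le M$, $0\le\beta\le\bar\beta$ and*
$$\nu\le c,\qquad\mathcal E_{\rm lin}\le c\sigma^2,\qquad d\,\tau_n\le c. \tag{2}$$
*Then, for $1\le B\le c\lambda_{\rm lin}^{-s}$,*
$$
c\,\mathcal E_{\rm lin}\le\mathcal R_{\rm lin}\le C(\mathcal E_{\rm lin}+\Xi_n),\qquad
c\,\mathcal E_*\le\mathcal R_{\rm all}\le C(\mathcal E_*+\Xi_n).
$$
*Moreover, for every $(\mathcal W,\mathcal A)$ with $|\mathcal W|\le2^B$ there is a problem in which*
$$
P\Big(\min_{w\in\mathcal W^M}\|\mathcal A(k_w,D)-f^*\|_{L_2}^2>c\,\mathcal E_{\rm lin}\Big)\ge1-\exp(-c\,d\lambda_{\rm lin}^{-s}). \tag{3}
$$

The upper bounds follow from Theorem 6 below. The lower bounds are proved in Appendix B. The minimum in (3) lies inside the probability, so the weights may depend on both the data and the truth.

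**Corollary 3.** *Fix $s,q,c_0,\sigma,R$ and $a>0$. Let $n\to\infty$ with $2\le d\le n^{1-a}$, with $M\ge d$ at most polynomial in $n$, with $B\ge1$ at most polylogarithmic in $n$, and with $\beta=\beta_n\le\bar\beta<1$. Then $\mathcal R_{\rm lin}/\mathcal R_{\rm all}$ stays bounded if and only if*
$$q=0,\qquad\text{or}\qquad q\le1\ \text{ and }\ \liminf\beta_n>0 .$$

*Proof.* Condition (2) holds for large $n$, and $\Xi_n=o(\mathcal E_*)$. The ratio is therefore of order $\mathcal E_{\rm lin}/\mathcal E_*$. For $q\le1$ this equals $\min\{\beta^{-2},\nu^{-1/(1+s)}\}^{qs/(1+q+s)}$. For $q>1$ it is at least $\nu^{2/(2+s)-(1+q)/(1+q+s)}$, which diverges. ∎

Linear combination thus fails in two ways.

(i) *Correlation removes smoothness.* Once $\beta^2\le\nu^{1/(1+s)}$, the rate is the one for $q=0$, however smooth the components are.

(ii) *The sum saturates at $q=1$.* This happens even for $\beta=0.99$. Unlike the saturation of ridge regression, it cannot be repaired by changing the algorithm applied to the kernel.

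Operator inequalities explain both thresholds. Let $T=\sum_{m\in I_0}T_m$ on $L_2(\Pi)$. The sum inherits smoothness $q$ when $T_m^{1+q}$ is dominated by a multiple of $T^{1+q}$. We always have $T_m\preceq T$, which gives $q=0$. Assumption 4 gives $T_m^2\preceq\beta^{-2}T^2$, which reaches $q=1$. Neither inequality can in general be raised to a higher power. Theorem 2 shows that no algorithm can recover what is lost in this way.

### 3.2. Real weights and the empirical norm penalty

The estimator of Suzuki and Sugiyama (2013), which follows Meier, van de Geer and Bühlmann (2009), minimizes the squared loss plus
$$\sum_m\big(\lambda_1\|f_m\|_n+\lambda_2\|f_m\|_{\mathcal H_m}+\lambda_3\|f_m\|_{\mathcal H_m}^2\big). \tag{4}$$
Because of the empirical norms, it is not literally a linear-combination learner. The same lower bound nevertheless applies.

**Theorem 4 (Regularized MKL).** *Under the conditions of Theorem 2, there is a problem in which the following holds with probability at least $3/4$. For all $(\rho_m,\kappa_m)_{m=1}^M$ simultaneously, every minimizer of (1) satisfies $\|\hat f-f^*\|_{L_2}^2\ge c\,\mathcal E_{\rm lin}$. So does every estimator with penalty (4), for all $\lambda_1,\lambda_2,\lambda_3\ge0$.*

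The proof is in Appendix C. In particular, elastic-net MKL needs incoherence to benefit from smoothness, even when $M=d=2$ and there are no kernels to select.

### 3.3. Small perturbations of an arbitrary kernel

The hard problems above depend on $n$. We next show that smoothness is also lost for fixed kernels near any given one, such as a Matérn kernel. Here the learner may use signed weights and as many as $M-1$ combinations.

**Theorem 5.** *Let $k$ be a measurable kernel with separable RKHS and $k(x,x)\le1/2$, whose eigenvalues under $\Pi$ satisfy $\mu_j\asymp j^{-1/s}$. Fix $M\ge2$ and $0<\eta<1$. There is a distribution on $(k_1,\dots,k_M,f^*)$, not depending on $n$, with the following properties.*

*(i) Always $(1-\eta)k\preceq k_m\preceq(1+\eta)k$, and Assumptions 1–3 hold with $q=1$ and $d=R^2=M$.*

*(ii) Let $\mathcal W_n\subset\mathbb R$ satisfy $\log|\mathcal W_n|\le n^{s/2}$, and let $\mathcal A_n$ be any sequence of measurable maps. For almost every draw, with probability tending to one,*
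$$\min_{w^1,\dots,w^{M-1}\in\mathcal W_n^M}\|\mathcal A_n(k_{w^1},\dots,k_{w^{M-1}},D)-f^*\|_{L_2}^2\ge\frac{n^{-1/(1+s)}}{\log n}.$$

The estimator of Section 4 attains $n^{-2/(2+s)}$ in every one of these problems.

*Proof.* Let $\mathcal H$ be the RKHS of $k$, and let $\phi_j\in\mathcal H$ be its $L_2$-normalized eigenfunctions. For $1\le m,a\le M$, let $v_{m,a}$ be independent copies of
$$v=\sum_{j>M}\varsigma_j\zeta_j\phi_j,\qquad\varsigma_j^2=\frac{\mu_j}{j\log^2j},$$
where the $\zeta_j$ are independent standard Gaussians. Then $E\|v\|_{\mathcal H}^2<\infty$. Define
$$k_m=k+\sum_{a=1}^M(\phi_a\otimes v_{m,a}+v_{m,a}\otimes\phi_a),\qquad f_m^*=T_m\phi_m=\mu_m\phi_m+v_{m,m}.$$

The event that $2\sum_a\mu_a^{-1/2}\|v_{m,a}\|_{\mathcal H}\le\eta$ for all $m$ has positive probability. The distribution in the theorem is obtained by conditioning on it. On this event, $k_m(x,x')=\langle k(x,\cdot),(\mathbb I+E_m)k(x',\cdot)\rangle_{\mathcal H}$ with $\|E_m\|\le\eta$. Also $f_m^*=T_m^{1/2}g_m^*$, where $g_m^*=T_m^{1/2}\phi_m$ has $\mathcal H_m$-norm at most one. This proves (i).

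It suffices to prove (ii) under the unconditioned law. Fix $w^1,\dots,w^{M-1}$ and a unit vector $z\in\mathbb R^M$ orthogonal to all of them. Put
$$\xi_a=\sum_mz_mv_{m,a},\qquad v^\perp_{m,a}=v_{m,a}-z_m\xi_a,\qquad\xi=\sum_az_a\xi_a .$$
The combined kernels are functions of $v^\perp$. The truth is a function of $v^\perp$ plus $\xi$. The Gaussian element $\xi$ has the law of $v$ and is independent of $v^\perp$.

Let $J$ be the largest integer with $\varsigma_{M+J}^2\ge\sigma^2/n$, so that $J\asymp(n/\log^2n)^{s/(1+s)}$. Let $\Omega_n$ be the event $\sum_{j=M+1}^{M+J}\|\phi_j\|_n^2\le J\log\log n$. Markov's inequality gives $P(\Omega_n)\to1$.

Condition on $v^\perp$, on $D$, and on the coefficients of $\xi$ beyond index $M+J$. The output is then fixed, and the remaining $J$ coefficients are Gaussian. On $\Omega_n$ their precision matrix has trace at most $Jh_n$, where $h_n=n(1+\log\log n)/\sigma^2$. By the arithmetic–geometric mean inequality, their density is at most $(h_n/2\pi)^{J/2}$.

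A ball of radius $r$ in $\mathbb R^J$ has volume at most $(2\pi er^2/J)^{J/2}$. Hence the error is at most $r$ with conditional probability at most $(eh_nr^2/J)^{J/2}$. For $r^2=n^{-1/(1+s)}/\log n$ and large $n$, this is at most $e^{-J}$, because $s<1$.

After a union bound over the weights, the probability is at most $\exp(M^2n^{s/2}-J)$, which is summable in $n$. By Fubini's theorem, for almost every draw, the probability that $\Omega_n$ holds and some choice of weights has error at most $r$ tends to zero. ∎

## 4. Optimal combination and parameter selection

We now construct the estimators. Assume that $n$ is even, discarding one observation if necessary. Split the data into training and validation sets of size $n'=n/2$. Let $G_m=(k_m(x_i,x_{i'})/n')_{i,i'\le n'}$, and let $\mathbf y$ be the vector of training responses.

For a nonempty set $I$, a level $\lambda>0$ and a power $p\ge1$, define
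$$
\boldsymbol\alpha=\Big(\sum_{m\in I}G_m^p+\lambda^p\mathbb I\Big)^{-1}\mathbf y,\qquad
\hat f_m=\frac1{n'}\sum_{i=1}^{n'}(G_m^{p-1}\boldsymbol\alpha)_i\,k_m(\cdot,x_i)\quad(m\in I), \tag{5}
$$
and $\hat f_m=0$ for $m\notin I$. The powers are matrix powers. For $p=1$, (5) is ridge regression with the kernel $\sum_{m\in I}k_m$. For $p>1$, each kernel is smoothed *before* the addition.

The candidates are $\vartheta=(I,l,j)$ with integers $1\le l\le\log_2n$ and $0\le j\le n$. They correspond to $\lambda=2^{-l}$ and $p=1+j/l$. Put
$$\ell(\vartheta)=\log\binom M{|I|}+|I|+2\log(l+1)+2\log(j+2),$$
so that $\sum_\vartheta e^{-\ell(\vartheta)}\le1$. With $\|\cdot\|_{\rm val}$ the empirical norm on the validation set, choose
$$\hat\vartheta\in\arg\min_\vartheta\Big\{\|y-\hat f_\vartheta\|_{\rm val}^2+\frac{8\sigma^2\ell(\vartheta)}n+\tau_nR_{1,\hat f_\vartheta}^2\Big\}. \tag{6}$$

**Theorem 6.** *There are constants $c,C>0$, depending only on $s,q,c_0$, such that the following holds. Under Assumptions 1–3, if $\nu\le c$ and $d\tau_n\le c$, then with probability at least $0.9$,*
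$$\|\hat f_{\hat\vartheta}-f^*\|_{L_2}^2\le C(\mathcal E_*+\Xi_n).$$
*If Assumption 4 also holds and (6) is restricted to $j=0$, the same bound holds with $\mathcal E_{\rm lin}$ in place of $\mathcal E_*$. This remains true if $l$ is fixed in advance at a suitable value depending only on the numerical parameters.*

The proof is in Appendix A. The last version is a linear-combination learner with weights in $\{0,1\}$. Procedure (6) uses none of $\Pi,d,R,s,q,\beta$.

When $M$ is of the same order as $d$, the first bound is attained with $I=\{1,\dots,M\}$, and the estimator runs in polynomial time. When $M\gg d$, (6) searches over subsets, and we make no computational claim.

## 5. Comparison with existing bounds

The closest result is Theorem 2 of Suzuki and Sugiyama (2013). For $q\le1$, its leading term is $\beta^{-2}\mathcal E_*$. We find that the exact price of correlation for linear combination is the smaller factor $\beta^{-2qs/(1+q+s)}$, until the rate for $q=0$ is reached. For unrestricted estimators there is no such factor. Their minimax lower bound uses orthogonal RKHSs and so cannot distinguish the two classes. Our lower bound for $\mathcal R_{\rm all}$ is the same standard argument as theirs, while the lower bound for $\mathcal R_{\rm lin}$ is new.

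Bach (2008) and Koltchinskii and Yuan (2008) treat $q=1$ under incoherence. Tan and Zhang (2019) sharpen the theory of double penalization under compatibility conditions. Yao and Zhang (2020) adapt to arbitrary smoothness in a fixed, known basis when a related design factor is bounded. Yang and Tokdar (2015) obtain minimax rates for additive Hölder classes under conditions on the design density. Suzuki (2012) removes the restricted eigenvalue condition by a Bayesian method, for components no smoother than their RKHSs. To our knowledge, no earlier result separates linear combination as a whole from the minimax rate.

Several ingredients have precedents.

- The analysis of ridge regression follows Caponnetto and De Vito (2007).
- For one kernel, (5) is a spectral method in the sense of Bauer, Pereverzev and Rosasco (2007); see also Blanchard and Mücke (2018). If $\Pi$ were known, replacing $T_m$ by $T_m^{1+q}$ would reduce our upper bound to the case $q=0$. Theorem 6 shows that the Gram matrices suffice.
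- Mercado et al. (2018) combine graph Laplacians through matrix powers.
- For $q>1$ and constant $\beta$, Theorem 4 is a form of the saturation of ridge regression [Li, Zhang and Lin (2023)]. The bound (3) has no single-kernel counterpart.
- Invariance arguments give lower bounds for classes of algorithms in Ng (2004) and Warmuth et al. (2024). Our transformation acts on the dictionary and preserves the weighted sum. Zhang, Wainwright and Jordan (2017) use correlated designs against separable penalties in linear regression.

## 6. Discussion about squared Gram matrices

Could taking powers be harmful for targets that suit the ordinary sum? For a fixed number of active kernels, squaring costs at most a constant factor, for every target and design.

Fix the inputs, and let $G_m$ now be the normalized Gram matrices of the whole sample. For $K\succeq0$, let $\mathcal L(K)=E\|K(K+\mathbb I)^{-1}y-f^*\|_n^2$, with expectation over the noise.

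**Proposition 7.** *For every $f^*$ and every $w\ge0$ with at most $d$ nonzero entries,*
$$\mathcal L\Big(d\sum_mw_m^2G_m^2\Big)\le4(d+1)\,\mathcal L\Big(\sum_mw_mG_m\Big).$$

*Proof.* Absorb $w_m$ into $G_m$, and put $K=\sum_mG_m$ and $\tilde K=d\sum_mG_m^2$. Cauchy–Schwarz gives $K^2\preceq\tilde K$. Hence
$$(\mathbb I+\tilde K)^{-2}\preceq(\mathbb I+\tilde K)^{-1}\preceq(\mathbb I+K^2)^{-1}\preceq2(\mathbb I+K)^{-2},$$
which compares the squared biases.

For the variances, let $U$ be spanned by the eigenvectors of $K$ with eigenvalue above one. Let $P$ project onto $U^\perp$, and let $W=U+\sum_mG_mU$. For $x\perp W$ we have $G_mx=PG_mPx$. The compression of $\tilde K$ to $W^\perp$ therefore has trace at most $d\sum_m\|PG_mP\|_F^2\le d\|PKP\|_F^2$.

The matrix $\tilde K^2(\mathbb I+\tilde K)^{-2}$ is dominated by both $\mathbb I$ and $\tilde K$. Its trace is thus at most
$$(d+1)\dim U+d\|PKP\|_F^2\le4(d+1)\operatorname{tr}\big(K^2(\mathbb I+K)^{-2}\big).\qquad∎$$

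Our lower bounds do not say that every correlated dictionary loses smoothness. If the operators $T_m$ commute, then $\sum_mT_m^{1+q}\preceq(\sum_mT_m)^{1+q}$, and the sum inherits every $q$. This includes the orthogonal case $\beta=1$ excluded from Theorem 2. Theorem 5 shows that an arbitrarily small perturbation of identical kernels can destroy this property.

## 7. Conclusion

We have determined the minimax rate of learning through a linear combination of kernels. For a smooth ground truth, the two conditions under which elastic-net MKL was known to be optimal are also necessary for any method of this form. Outside that range, adding the kernels discards information that the dictionary contains. Adding powers of their Gram matrices keeps this information and restores the minimax rate at every level of correlation.

## Appendix A: Proof of Theorem 6

Work on $\mathcal H_{I_0}=\bigoplus_{m\in I_0}\mathcal H_m$, with norm $\|\cdot\|$. In Steps 1–3, empirical quantities refer to the training set. Let $S_m:\mathcal H_m\to(\mathbb R^{n'},\langle\cdot,\cdot\rangle_n)$ be the evaluation map, so that $G_m=S_mS_m^*$. Put $\hat T_m=S_m^*S_m$ and $Sf=\sum_mS_mf_m$. Let $\hat\Sigma=S^*S$ and $\Sigma=E\hat\Sigma$.

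**Step 1: two standard estimates.** We use the following consequence of the operator Bernstein inequality [Rudi, Canas and Rosasco (2013), Lemma 3.6]. For $n'$ i.i.d. vectors in the unit ball of a separable Hilbert space, the population and empirical second-moment operators satisfy $T\preceq2\hat T+C\log(n'/\delta)/n'$ with probability at least $1-\delta$.

Take $\tau=C\log(100(d+1)n')/n'$, so that $1/n\le\tau\le C'\tau_n$. On an event $\Omega$ that depends only on the inputs and has probability at least $0.99$,
$$\Sigma\preceq2\hat\Sigma+d\tau,\qquad T_m\preceq2\hat T_m+\tau\quad(m\in I_0). \tag{7}$$

Next, let $G=\sum_{m\in I_0}G_m^p$. Since $G\succeq G_m^p$ and $t^p/(t^p+\lambda^p)\le2t/(t+\lambda)$,
$$
E\operatorname{tr}\big(G(G+\lambda^p)^{-1}\big)\le2\sum_{m\in I_0}E\operatorname{tr}\big(\hat T_m(\hat T_m+\lambda)^{-1}\big)\le2\sum_{m\in I_0}\sum_j\frac{\mu_{j,m}}{\mu_{j,m}+\lambda}\le Cd\lambda^{-s}. \tag{8}
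$$
The middle inequality is Jensen's inequality for a concave trace function.

**Step 2: a good candidate with $p=1$.** Take $I=I_0$ and $\lambda=2^{-l}\in[\lambda_0,2\lambda_0)$, where $\lambda_0=\max(\lambda_{\rm lin},d\tau)$. Then
$$\hat f-f^*=(\hat\Sigma+\lambda)^{-1}(S^*\varepsilon-\lambda f^*).$$
On $\Omega$ we have $\Sigma+\lambda\preceq2(\hat\Sigma+\lambda)$. Therefore
$$
E_\varepsilon\big[\|\hat f-f^*\|_{L_2}^2+\lambda\|\hat f-f^*\|^2\big]\le\frac{2\sigma^2}{n'}\operatorname{tr}\big(G(G+\lambda)^{-1}\big)+4\lambda^2\langle f^*,(\Sigma+\lambda)^{-1}f^*\rangle .
$$
Assumption 4 says that $\Sigma\succeq\beta^2\bigoplus_mT_m$. Hence
$$\lambda^2\langle f^*,(\Sigma+\lambda)^{-1}f^*\rangle\le R^2\sup_{0\le t\le1}\frac{\lambda^2t^q}{\beta^2t+\lambda}\le R^2\omega_{\rm lin}(\lambda).$$
The last step uses $\beta^2t+\lambda\ge\max\{\lambda,(\beta^2t)^{\bar q}\lambda^{1-\bar q}\}$.

Since $\lambda\ge\lambda_{\rm lin}$, (8) bounds the expected variance term by $CR^2\omega_{\rm lin}(\lambda)$ as well. Now use $\omega_{\rm lin}(\lambda)\le\lambda$ and $\omega_{\rm lin}(2\lambda)\le4\omega_{\rm lin}(\lambda)$. With $\mathcal E=\mathcal E_{\rm lin}$, we obtain
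$$E[1_\Omega\|\hat f-f^*\|_{L_2}^2]\le C(\mathcal E+R^2d\tau),\qquad E[1_\Omega\|\hat f\|^2]\le CR^2. \tag{9}$$

**Step 3: a good candidate with general $p$.** Take $I=I_0$ and $\lambda=2^{-l}\in[\lambda_0,2\lambda_0)$, where now $\lambda_0=\max(\lambda_*,(d\tau)^{1/(1+q)})$. Put $j=\lfloor ql\rfloor$, $q'=j/l$ and $\rho=\lambda^{1+q'}$. Then $\lambda^{1+q}\le\rho\le2\lambda^{1+q}$. Also $f_m^*=T_m^{q'/2}g_m$ with $\sum_m\|g_m\|^2\le R^2$.

We claim that there is $u^0\in\mathcal H_{I_0}$, depending only on the inputs, such that $e_m=f_m^*-\hat T_m^{q'/2}u_m^0$ satisfies
$$\|u^0\|^2\le4R^2\ \text{ on }\Omega,\qquad E\|Se\|_n^2\le CR^2d\tau. \tag{10}$$

If $q'\le1$, take $u_m^0=\hat T_m^{-q'/2}\mathbf 1(\hat T_m>\tau)f_m^*$. By (7) and the Löwner–Heinz inequality,
$$\|u_m^0\|^2\le2\langle f_m^*,(\hat T_m+\tau)^{-q'}f_m^*\rangle\le4\langle f_m^*,(T_m+\tau)^{-q'}f_m^*\rangle\le4\|g_m\|^2 .$$
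Moreover, $\|e_m\|_n^2\le\tau\|g_m\|^2$.

If $q'>1$, take $u^0=g$. For $a,b\in[0,1]$ we have $a^{1/2}|a^{q'/2}-b^{q'/2}|\le q'|a-b|$. Expanding in the eigenbases of $\hat T_m$ and $T_m$ gives
$$\|\hat T_m^{1/2}(T_m^{q'/2}-\hat T_m^{q'/2})\|_{\rm HS}\le q'\|T_m-\hat T_m\|_{\rm HS}.$$
Since $E\|T_m-\hat T_m\|_{\rm HS}^2\le1/n'$, we get $E\|e_m\|_n^2\le q^2\|g_m\|^2/n'$. In both cases, (10) follows from $\|Se\|_n^2\le d\sum_m\|e_m\|_n^2$.

Let $\Phi u=\sum_mS_m\hat T_m^{q'/2}u_m$, so that $\Phi\Phi^*=G$. The estimator (5) is $\hat f_m=\hat T_m^{q'/2}\hat u_m$, where $\hat u=(\Phi^*\Phi+\rho)^{-1}\Phi^*\mathbf y$. Since $\mathbf y=\Phi u^0+Se+\varepsilon$,
$$\|\Phi(\hat u-u^0)\|_n^2+\rho\|\hat u-u^0\|^2\le3\big(\|Se\|_n^2+\rho\|u^0\|^2+\langle\varepsilon,G(G+\rho)^{-1}\varepsilon\rangle_n\big).$$
By (8), (10) and the choice of $\lambda$, the right side has expectation at most $C\rho R^2$ on $\Omega$.

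As $\|\hat f\|\le\|\hat u\|$, it follows that $E[1_\Omega\|\hat f\|^2]\le CR^2$ and $E[1_\Omega\|\hat f-f^*\|_n^2]\le C\rho R^2$. The first inequality in (7) now gives (9) with $\mathcal E=\mathcal E_*$. Assumption 4 was not used.

**Step 4: validation.** Let $\vartheta$ be the candidate from Step 2 or Step 3. It lies in the grid when $c$ is small. Since $\log(l+1)\le C\lambda^{-s}$ and $j\le ql$, we have $\sigma^2\ell(\vartheta)/n\le C(\mathcal E+\Xi_n)$.

Write $\Delta_{\vartheta'}=\hat f_{\vartheta'}-f^*$. By a Gaussian union bound, with probability at least $0.99$, every candidate $\vartheta'$ satisfies
$$2|\langle\varepsilon,\Delta_{\vartheta'}\rangle_{\rm val}|\le\tfrac12\|\Delta_{\vartheta'}\|_{\rm val}^2+8\sigma^2(\ell(\vartheta')+6)/n .$$
The definition (6) then yields
$$\tfrac12\|\Delta_{\hat\vartheta}\|_{\rm val}^2+\tau_nR_{1,\hat f_{\hat\vartheta}}^2\le\tfrac32\|\Delta_\vartheta\|_{\rm val}^2+\tau_nR_{1,\hat f_\vartheta}^2+16\sigma^2(\ell(\vartheta)+6)/n .$$
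We have $R_{1,\hat f_\vartheta}^2\le d\|\hat f_\vartheta\|^2$. By (9) and Markov's inequality, the right side is at most $C(\mathcal E+\Xi_n)$ with probability at least $0.95$.

Finally, apply Theorem 1 of Srebro, Sridharan and Tewari (2010) to the squared loss with zero response. For a class bounded by one, with worst-case Rademacher complexity $\mathfrak R$, it gives
$$\|f\|_{L_2}^2\le2\|f\|_{\rm val}^2+C(\mathfrak R^2\log^3n+1/n)$$
uniformly over the class, with probability at least $0.99$. For the class $\{R_{1,f}\le1\}$, we have $\mathfrak R^2\le C\log(2M)/n$ [Cortes, Mohri and Rostamizadeh (2010)]. By homogeneity,
$$\|f\|_{L_2}^2\le2\|f\|_{\rm val}^2+C\tau_nR_{1,f}^2\qquad\text{for all }f .$$
Take $f=\Delta_{\hat\vartheta}$ and use $R_{1,f^*}^2\le dR^2$. The argument applies to any collection of candidates containing $\vartheta$, which proves all the assertions. ∎

## Appendix B: Proof of the lower bounds in Theorem 2

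Throughout, $\Pi$ is uniform on a hypercube with coordinates $\pm1$. We identify a vector $v$ with the function $x\mapsto\langle v,x\rangle$. Its $L_2$-norm is the Euclidean norm $|v|$.

If $A$ has independent columns, the kernel $x^\top AA^\top x'$ has integral operator $T=AA^\top$. Its RKHS is the range of $A$, with
$$\|Av\|_{\mathcal H}=|v|,\qquad\|T^{-q/2}Av\|_{\mathcal H}^2=v^\top(A^\top A)^{-q}v .$$

### B.1. A testing lemma and the unrestricted bound

**Lemma 8.** *Let $U=\{\pm J^{-1/2}\}^{LJ}$. Let $f^0$ and $f_u$, $u\in U$, be linear functions with $|f_u-f^0|\le\Delta\le\sigma/2$. Suppose that $|f_u-f_{u'}|>2r$ whenever $|u-u'|^2>L$. Then every estimator satisfies*
$$\frac1{|U|}\sum_{u\in U}P_{f_u}(\|\hat f-f_u\|_{L_2}\le r)\le\exp\Big(\frac{n\Delta^2}{\sigma^2}-\frac{LJ}{16}\Big).$$

*Proof.* The points $u$ for which $f_u$ lies in a given ball of radius $r$ are within Hamming distance $LJ/4$ of one another. By Hoeffding's inequality, they form at most a fraction $e^{-LJ/8}$ of $U$.

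Put $v=f_u-f^0$. Under $P_{f^0}$, the likelihood ratio of $P_{f_u}$ has second moment
$$\big(Ee^{\langle v,x\rangle^2/\sigma^2}\big)^n\le(1-2|v|^2/\sigma^2)^{-n/2}\le e^{2n\Delta^2/\sigma^2}.$$
The first inequality compares the even moments of a Rademacher sum with Gaussian moments. Now apply Cauchy–Schwarz under the product of $P_{f^0}$ and the uniform law on $U$. ∎

For $\mathcal R_{\rm all}$, take $L=d$ and $J=\lfloor\lambda_*^{-s}\rfloor$. Let $k_m(x,x')=\lambda_*\sum_{j\le J}x_{mj}x'_{mj}$ for $m\le d$, and let the other kernels be zero. Put $f^0=0$ and $f_u=\zeta u$, where $\zeta^2d=\mathcal E_*/100$. All assumptions hold. With $r=\zeta\sqrt d/2$, Lemma 8 bounds the average success probability by $\exp(dJ/50-dJ/16)<1/2$. Hence $\mathcal R_{\rm all}\ge\mathcal E_*/400$.

### B.2. The bound for linear combinations

We draw the kernels at random, in pairs. For each weight vector, we then construct many small transformations that preserve the combined kernel but move the truth.

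Write $\lambda=\lambda_{\rm lin}$, $J=\lfloor\lambda^{-s}\rfloor$ and $L=\lfloor d/2\rfloor$. Fix $\epsilon_0\le1/100$ such that $(1-\epsilon_0)/(1+\epsilon_0)\ge\max(1/2,\bar\beta)$. We will choose a large integer $\Lambda$ and then small constants $c_1$ and $\eta$. The constant $c$ in (2) is chosen last. Since $\lambda\le\nu^{1/(2+s)}$, this makes $\lambda$ as small and $J$ as large as needed.

**Step 1: a random pair of kernels.** Define
$$
\gamma=\min\{1,\max(2\beta,\sqrt\lambda)\},\qquad
\mu=\begin{cases}\lambda/\gamma^2,&q\le1,\\1,&q>1,\end{cases}\qquad
\theta=\frac{\sqrt{\lambda/\mu}}\gamma .
$$
Then $\lambda\le\mu\le1$, $\sqrt\lambda\le\theta\le1$ and
$$\tfrac14\omega_{\rm lin}(\lambda)\le\mu^q\theta^2\lambda\le\omega_{\rm lin}(\lambda). \tag{11}$$

Let $N=\Lambda J$. In the span of the coordinate vectors $e_1,e_2\in\mathbb R^N$, fix $\alpha_1,\alpha_2$ with
$$|\alpha_1|^2=|\alpha_2|^2=\mu,\qquad\langle\alpha_1,\alpha_2\rangle=(1-\gamma^2)\mu .$$
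Thus $|\alpha_2-\alpha_1|=\sqrt{2\lambda}/\theta$.

Let $Z=[z_1,z_2,Z_1,Z_2]$ have i.i.d. $N(0,1/N)$ entries, with $z_m\in\mathbb R^N$ and $Z_m\in\mathbb R^{N\times J}$. For $m=1,2$, put
$$a_m=\alpha_m+\theta\sqrt\lambda\,z_m,\qquad A_m=[a_m,\sqrt\lambda Z_m],\qquad T_m=A_mA_m^\top .$$

Call $Z$ *$\epsilon$-regular* if all singular values of $Q=[e_1,e_2,Z]$ lie in $[1-\epsilon,1+\epsilon]$. The standard bound $E\|Z^\top Z-\mathbb I\|\le C\sqrt{J/N}$ [Vershynin (2018), Theorem 4.6.1] and a second-moment bound on the first two rows of $Z$ give $E\|Q^\top Q-\mathbb I\|\le C\Lambda^{-1/2}$. Choose $\Lambda$ so that $Z$ is $\epsilon_0$-regular with probability at least $1/2$.

We check the assumptions for an $\epsilon_0$-regular $Z$. We have $A_m=Q\bar A_m$, where $\bar A_m$ has orthogonal columns of squared lengths $\mu+\theta^2\lambda\in[\mu,2\mu]$ and $\lambda,\dots,\lambda$.

*Spectrum.* The first eigenvalue of $T_m$ is at most $3$, the next $J$ are at most $2\lambda$, and the rest vanish. Thus $\mu_{j,m}\le Cj^{-1/s}$.

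*Incoherence.* The only possibly nonzero entry of $\bar A_1^\top\bar A_2$ is the first, which equals $(1-\gamma^2)\mu$. Hence
$$|\bar A_1v+\bar A_2v'|^2\ge\gamma^2(|\bar A_1v|^2+|\bar A_2v'|^2).$$
The pair therefore has incoherence at least $\gamma(1-\epsilon_0)/(1+\epsilon_0)\ge\beta$.

*Sup-norm.* Let $f=A_mv$, and let $v_0$ be the first entry of $v$. Then
$$\|f\|_\infty\le\sqrt{2\mu}\,|v_0|+2\sqrt{N\lambda}\,|v|,\qquad\tfrac12\max(\sqrt\mu|v_0|,\sqrt\lambda|v|)\le|f|\le2|v| .$$
Since $N\lambda\le\Lambda\lambda^{1-s}$, we get $\|f\|_\infty\le C|f|^{1-s}|v|^s$. In particular, the kernel is bounded by a constant.

We take $k_m(x,x')$ to be $x^\top T_mx'$ times a fixed small constant, so that Assumptions 1 and 3 hold. This changes the RKHS norms below only by constant factors.

**Step 2: the truth.** Whenever $\|Z\|\le2$, define
$$
\psi_m=\begin{cases}a_m,&q\le1,\\(\mathbb I-\lambda Z_mZ_m^\top/\|T_m\|)^{-1}a_m,&q>1,\end{cases}\qquad F(Z)=\psi_2-\psi_1 .
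$$
For an $\epsilon_0$-regular $Z$, we have $\|T_m^{-q/2}\psi_m\|_{\mathcal H_m}^2\le C\mu^{-q}$. When $q\le1$, this follows from $A_m^\top A_m\succeq(1-\epsilon_0)^2\bar A_m^\top\bar A_m$ and the Löwner–Heinz inequality. When $q>1$, $\psi_m$ is a leading eigenvector of $T_m$, with length and eigenvalue $1+O(\sqrt\lambda)$.

For $q>1$ and $\|Z\|\le2$, the identity $\psi_m=a_m+\lambda Z_mZ_m^\top\psi_m/\|T_m\|$ also gives
$$\psi_m=a_m+\lambda Z_mZ_m^\top\alpha_m+O(\lambda^{3/2}). \tag{12}$$

Place $L$ independent copies $Z^{(1)},\dots,Z^{(L)}$ of the construction on disjoint blocks of coordinates. Let the remaining $M-2L$ kernels be zero, and set
$$f^*=r_0\big(F(Z^{(1)}),\dots,F(Z^{(L)})\big),\qquad r_0=c_1R\mu^{q/2}/\sqrt d .$$
For small $c_1\le1$, Assumptions 1–4 hold whenever all blocks are $\epsilon_0$-regular. By (11),
$$\frac{c_1^2\mathcal E_{\rm lin}}{4d}\le r_0^2\theta^2\lambda\le\frac{c_1^2\mathcal E_{\rm lin}}d. \tag{13}$$

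**Step 3: transformations that preserve the sum.** Fix the weights of one pair. By symmetry we may assume $w_1\ge w_2$. Put $t=w_2/(w_1+w_2)\in[0,1/2]$, with $t=0$ if both weights vanish. Define
$$\bar a=(1-t)a_1+ta_2,\qquad\delta=a_2-a_1,\qquad H=t\,\delta\delta^\top+\lambda Z_1Z_1^\top .$$
Then
$$w_1T_1+w_2T_2=(w_1+w_2)\bar a\bar a^\top+w_1H+w_2\lambda Z_2Z_2^\top .$$

For a unit vector $u\in\mathbb R^J$, put $b=\sqrt\lambda Z_1u$, $h=\eta\theta$ and $\chi=\sqrt{1-th^2}$. Let $\Gamma_u$ be the affine map of $Z$ that fixes $\bar a$, $Z_2$ and $Z_1(\mathbb I-uu^\top)$, and sends $(\delta,b)$ to
$$\delta'=\chi\delta+hb,\qquad b'=\chi b-th\,\delta .$$
Since $\chi^2+th^2=1$, this map preserves Lebesgue measure and has inverse $\Gamma_{-u}$. Direct expansion gives $t\delta'\delta'^\top+b'b'^\top=t\delta\delta^\top+bb^\top$. So $\Gamma_u$ preserves $H$, and hence the combined kernel.

Suppose $\|Z\|\le2$. Then $|\delta|\le6\sqrt\lambda/\theta$ and $|b|\le2\sqrt\lambda$. As $1-\chi\le h^2/2$, we get
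$$|\delta'-\delta|\le5\eta\theta\sqrt\lambda,\qquad|b'-b|\le4\eta\sqrt\lambda .$$
Only $z_1$, $z_2$ and $Z_1u$ change. Each has length at most $2$, and their displacements total at most $9\eta$. Writing $\pi$ for the Gaussian density of $Z$, we conclude that
$$\|\Gamma_uZ-Z\|\le9\eta,\qquad\pi(\Gamma_uZ)\le e^{18\eta N}\pi(Z). \tag{14}$$
Choose $\eta$ so that $9\eta\le\epsilon_0$ and $18\eta\Lambda+18\eta^2\le1/80$.

**Step 4: the transformations move the truth.** Let $Z$ be $2\epsilon_0$-regular. We claim that there are a vector $F_0$ and a number $\varphi\in[1/3,2]$, neither depending on $u$, such that
$$\big|F(\Gamma_uZ)-F_0-\varphi h\sqrt\lambda Z_1u\big|\le6\epsilon_0h\sqrt\lambda. \tag{15}$$

For $q\le1$ we have $F(\Gamma_uZ)=\delta'$. So (15) holds with $F_0=\chi\delta$, $\varphi=1$ and no error.

For $q>1$, use (12) and the invariance of $H$ and $Z_2$ to obtain
$$F(\Gamma_uZ)=\delta'(1+t\langle\delta',\alpha_1\rangle)-H\alpha_1+\lambda Z_2Z_2^\top\alpha_2+O(\lambda^{3/2}).$$
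The first term equals $\varphi\delta'+th\langle b,\alpha_1\rangle\delta'$, where
$$\varphi=1+t\chi\langle\delta,\alpha_1\rangle=1-t\chi\gamma^2+O(\sqrt\lambda)\in[1/3,2].$$
Regularity gives $|\langle b,\alpha_1\rangle|\le\sqrt\lambda\|Q^\top Q-\mathbb I\|\le5\epsilon_0\sqrt\lambda$. Also $|\delta'|\le2$. Hence $|th\langle b,\alpha_1\rangle\delta'|\le5\epsilon_0h\sqrt\lambda$. Finally, $h\sqrt\lambda\ge\eta\lambda$, so the $O(\lambda^{3/2})$ term is at most $\epsilon_0h\sqrt\lambda$ for small $\lambda$. This proves (15).

Now let $u\in U=\{\pm J^{-1/2}\}^{LJ}$ act block by block, each pair using its own weights. From here on, $Z$ denotes all $L$ blocks. Suppose that every block is $2\epsilon_0$-regular. Put $f_u=f^*(\Gamma_uZ)$ and $\zeta=r_0h\sqrt\lambda$, and let $f^0$ be assembled from the vectors $r_0F_0$. By (15),
$$|f_u-f^0|\le3\zeta\sqrt L,\qquad|f_u-f_{u'}|\ge\zeta\big(\tfrac14|u-u'|-\tfrac18\sqrt L\big).$$

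Lemma 8 therefore applies with $\Delta=3\zeta\sqrt L$ and $r=\zeta\sqrt L/16$. Indeed, (2), (13) and $\mathcal E_{\rm lin}=\sigma^2d\lambda^{-s}/n$ give
$$\Delta\le\sigma/2,\qquad n\Delta^2/\sigma^2\le18\eta^2LJ,\qquad r^2\ge c\,\mathcal E_{\rm lin}.$$

**Step 5: averaging.** Fix $w$. Let $P_w(Z)$ be the probability that $\|\mathcal A(k_w,D)-f^*\|_{L_2}\le r$ when the kernels and the truth are generated by $Z$. All the problems $\Gamma_uZ$ have the same combined kernel, so $\mathcal A$ acts as the same estimator in each. For $2\epsilon_0$-regular $Z$, Lemma 8 gives
$$\frac1{|U|}\sum_uP_w(\Gamma_uZ)\le\exp\{LJ(18\eta^2-1/16)\}.$$

Let $\mathcal G$ be the set on which all blocks are $\epsilon_0$-regular. If $\Gamma_uZ\in\mathcal G$, then $Z$ is $2\epsilon_0$-regular, by (14) applied to $\Gamma_{-u}$. Changing variables and using (14) in each block, we obtain
$$
\begin{aligned}
\int_{\mathcal G}P_w(Z)\pi(Z)\,dZ
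&=\frac1{|U|}\sum_u\int1_{\mathcal G}(\Gamma_uZ)P_w(\Gamma_uZ)\pi(\Gamma_uZ)\,dZ\\
&\le\exp\{LJ(18\eta\Lambda+18\eta^2-1/16)\}\le e^{-LJ/20}.
\end{aligned}
$$

Only $2L$ weights affect $k_w$, so there are at most $2^{2LB}$ cases. Also $\pi(\mathcal G)\ge2^{-L}$. Under the prior conditioned on $\mathcal G$, the probability that some $w$ gives error at most $r$ is therefore at most
$$2^{(2B+1)L}e^{-LJ/20}\le e^{-LJ/40},$$
provided $B\le J/100$ and $J$ is large. Some $Z\in\mathcal G$ satisfies the same bound. This proves (3), and with it the lower bound on $\mathcal R_{\rm lin}$. ∎

## Appendix C: Proof of Theorem 4

Use the construction of Appendix B.2 with $N=2J+2$, $z_1=z_2=0$ and $[e_1,e_2,Z_1,Z_2]=\mathbb I$. The assumptions are verified as before. Now $\alpha_m$ is an eigenvector of $T_m$, and the truth in each block is $r_0\delta$, where $\delta=\alpha_2-\alpha_1$.

Let $V_m$ be the range of $Z_m$. Each $f_m\in\mathcal H_m$ has the form $t_m\alpha_m+v_m$ with $v_m\in V_m$. Up to a constant that can be absorbed into $\rho_m$, its squared RKHS norm is $t_m^2+|v_m|^2/\lambda$.

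Put $\varsigma=\sigma\sqrt{J/n}$ and $\epsilon_1=c_1/100$. By (13),
$$r_0\gamma\sqrt\mu\ge r_0\theta\sqrt\lambda\ge50\epsilon_1\varsigma. \tag{16}$$

Let $\hat\Sigma=n^{-1}\sum_ix_ix_i^\top$ and $\xi=n^{-1}\sum_i\varepsilon_ix_i$. The dimension $LN$ is at most $2cn$ by (2). Hence $\frac12\mathbb I\preceq\hat\Sigma\preceq2\mathbb I$ with probability at least $0.9$ [Vershynin (2018), Theorem 4.6.1]. Condition on such inputs, so that $\xi\sim N(0,\sigma^2\hat\Sigma/n)$.

Let $V_m'=\{v\in V_m:\langle v,\alpha_m\rangle_n=0\}$, which has dimension at least $J-1$. Each pair satisfies
$$|P_{V_m'}\xi|\ge\varsigma/2\quad(m=1,2),\qquad|\langle\xi,\delta\rangle|\le\epsilon_1\varsigma|\delta| \tag{17}$$
with probability tending to one as $J\to\infty$. By Markov's inequality, with overall probability at least $3/4$, the bound on $\hat\Sigma$ holds and at least half of the pairs satisfy (17). The rest of the argument is deterministic.

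Let $\hat f$ minimize (1), put $\Delta=\hat f-f^*$, and suppose that $|\Delta|^2\le\epsilon_1^2\varsigma^2L/20$. Then $|\Delta|^2+|\hat\Sigma\Delta|^2\le\epsilon_1^2\varsigma^2L/4$. So there is a pair satisfying (17) on whose block both $\Delta$ and $\hat\Sigma\Delta$ have norm at most $\epsilon_1\varsigma$. For this pair, (16) gives
$$|\hat v_m|\le\epsilon_1\varsigma,\qquad(-1)^m\hat t_m\ge r_0/2 .$$
In particular, both $\rho_m$ are finite.

With $z=\xi-\hat\Sigma\Delta$, the first-order conditions are
$$
\begin{aligned}
\langle z,v\rangle&=\frac{\rho_m}\lambda\langle\hat v_m,v\rangle+\kappa_m\langle\hat v_m,v\rangle_n\qquad(v\in V_m'),\\
\langle z,\alpha_m\rangle&=\rho_m\hat t_m+\kappa_m\langle\hat f_m,\alpha_m\rangle_n .
\end{aligned}
$$
In the first equation, take $v$ to be the unit vector along $P_{V_m'}\xi$. This gives $\frac12-\epsilon_1\le\epsilon_1(\rho_m/\lambda+2\kappa_m)$, and hence $\rho_m+2\lambda\kappa_m\ge\lambda$.

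By (16), we also have
$$(-1)^m\langle\hat f_m,\alpha_m\rangle_n\ge r_0\mu/4-2\sqrt\mu\,\epsilon_1\varsigma\ge r_0\mu/8 .$$
Subtract the second equation for $m=1$ from the one for $m=2$, and use $\mu\ge\lambda$:
$$
\frac{r_0\lambda}8\le\sum_{m=1}^2\Big(\frac{\rho_mr_0}2+\frac{\kappa_mr_0\mu}8\Big)\le\langle z,\delta\rangle\le2\epsilon_1\varsigma\,\frac{\sqrt{2\lambda}}\theta .
$$
Thus $r_0\theta\sqrt\lambda\le23\epsilon_1\varsigma$, contradicting (16). We conclude that $|\Delta|^2>\epsilon_1^2\varsigma^2L/20\ge c\,\mathcal E_{\rm lin}$.

It remains to treat the penalty (4). On our event, $\|\cdot\|_n$ is a norm on every $\mathcal H_m$. Given an estimator $\hat f$ with penalty (4), put $\rho_m=\infty$ and $\kappa_m=0$ if $\hat f_m=0$. Otherwise put
$$\rho_m=\lambda_3+\frac{\lambda_2}{2\|\hat f_m\|_{\mathcal H_m}},\qquad\kappa_m=\frac{\lambda_1}{2\|\hat f_m\|_n}.$$
Then $\hat f$ satisfies the first-order conditions of the convex problem (1), so it is one of the minimizers already covered. ∎
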